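# Past Capacity, Perplexity Prefers Wrong to Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity is the quantity that language models are trained to minimise, and a default means of choosing between them. It is known to overlook errors and to misorder particular pairs of models. Here we prove that it can oppose accuracy across a whole model class. We study a softmax output layer with unrestricted weights, Gaussian hidden states and a large vocabulary of size $V$, which has room for a fraction $c<1$ of the facts it is scored on. We show that the least log-perplexity compatible with accuracy $a\le c$ is
$$\Big[1-c+a\big(\sqrt{1-a}-\sqrt{c-a}\big)^2+o(1)\Big]\log V,$$
whose leading term is strictly *increasing* in $a$. The layer of least perplexity therefore answers a vanishing fraction of the facts correctly, even when other weights answer 99%. Further, we prove that the Brier score selects a layer of asymptotically optimal accuracy from the same class, and that perplexity still wastes capacity when facts follow Zipf's law.

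## 1. Introduction

The log-perplexity of a model is the average of $-\log q$, where $q$ is the probability it gives to the correct token. Its use for model selection rests on the expectation that the model of least perplexity will be nearly as accurate as any other candidate.

Veličković et al. (2026) gave two reasons for doubt. A compact Transformer that confidently copies a long string must miscopy another whose perplexity is almost as low. And if accuracy and confidence are treated as free parameters, a more accurate model can have higher perplexity.

These results leave the central question open. The first compares two inputs to one model, and the second does not say which combinations of accuracy and confidence a model can attain. Neither tells us **how accurate the model that perplexity selects is**, or what should be used instead.

We answer both questions for the output layer of a language model that has more facts to store than it has room for. Our contributions are:

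1. We determine the exact accuracy–perplexity frontier over all real weight matrices. It slopes the wrong way along its entire length (Theorem 3.4).
2. We deduce that every near-minimiser of perplexity has vanishing accuracy, under greedy decoding and at every sampling temperature, however slight the overload (Corollary 3.5).
3. We prove that the Brier score and clipped log-perplexity both select layers of optimal accuracy (Theorem 4.1).
4. We extend the analysis to unequal frequencies. Under Zipf's law, the share of capacity that perplexity turns into correct answers tends to zero as the overload grows (Theorem 4.2).

In our setting each answer is a single token, so no error is diluted along a sequence. Accuracy and perplexity are computed exactly on the same facts, so there is no sampling error or distribution shift. The model class is closed under rescaling, so the temperature is already optimised.

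## 2. Related work

**Failures of perplexity.** Fang et al. (2025) attribute long-context failures to averaging over uninformative tokens. Veličković et al. (2026), building on Pasten et al. (2025), support this explanation and argue that the pointwise score is also at fault. Guo et al. (2026) and the study arXiv:2612.09948 document misranked checkpoints, and examine the median loss and the Brier score respectively. Shao et al. (2024) train language models with the Brier score. Ye et al. (2026) find that pruning the training data can improve factual recall.

**Surrogate losses.** Minimising a calibrated surrogate over all predictors yields optimal accuracy (Bartlett et al., 2006). Over linear predictors this can fail on specially constructed distributions (Long and Servedio, 2010; Ben-David et al., 2012). Cabannes et al. (2024b) illustrate that cross-entropy can lead to suboptimal storage in underparameterised associative memories. We show that the failure is total on typical instances, and we compute the whole trade-off.

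**Capacity of associative memories.** Our constructions are weighted Hebbian memories, as in Cabannes et al. (2024a). For a bilinear memory with fixed random output embeddings, Giorlandino et al. (2026) and Barnfield et al. (2026) identified the threshold for perfect recall, and the latter proved it.

The closest work is Lee et al. (2026). They prove that at $s$ times the critical load the best recall is $1/s$, and that their storage rule has vanishing recall if every pair is written. Our Lemma 3.2 is the counterpart of their upper bound for an unrestricted output layer, and we do not claim that law as new. To our knowledge, no earlier work finds the perplexity cost of a given accuracy in this regime, or the accuracy of the perplexity minimiser. These require simultaneous control of the loss and correctness of every weight matrix, which is our Lemma 3.3.

## 3. Every gain in accuracy costs perplexity

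### 3.1. Preliminaries

There are $V$ tokens, each the correct answer to $k$ prompts, giving $n=kV$ **facts**. The $i$-th prompt with answer $v$ has final hidden state $x_{vi}\in\mathbb R^d$. As is standard for associative memories, the $x_{vi}$ are independent $N(0,I_d)$ vectors. Any common nonsingular covariance can be absorbed into the weights.

A **layer** is any matrix $W\in\mathbb R^{V\times d}$, with rows $w_v$. It may depend arbitrarily on the facts. It predicts $q=\mathrm{softmax}(Wx)$, and we write
$$\ell_{vi}=\log\sum_u e^{\langle w_u-w_v,\,x_{vi}\rangle},\qquad \mathrm{pplx}(W)=\frac1n\sum_{v,i}\ell_{vi}$$
for its losses and its log-perplexity. Put $L=\log V$, the log-perplexity of uniform guessing.

The **rank** of a fact is $\#\{u:\langle w_u,x_{vi}\rangle\ge\langle w_v,x_{vi}\rangle\}$. A fact is **right** if its rank is $1$, so ties count as errors. It is **shortlisted** if its rank is at most $L$. The fractions of such facts are $\mathrm{acc}(W)\le\mathrm{acc}^+(W)$.

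We let $V\to\infty$ with
$$L^3\le d\le V^{O(1)},\qquad \frac{Vd}{2n\log V}=\frac d{2kL}\longrightarrow c\in(0,\infty).$$
"With high probability" (w.h.p.) means with probability tending to one. We write $o_\varepsilon(1)$ for a quantity bounded, for large $V$ and uniformly in $W$ and $v$, by a function of $\varepsilon$ that vanishes as $\varepsilon\to0$. A bar denotes an average over $i$.

### 3.2. Deterministic decoding

We begin with an explicit family of layers. Let $\mu:[0,1]\to[0,\infty)$ be bounded and piecewise continuous, with $\int\mu^2=c$. Put $\mu_i=\mu(i/k)$. For $s\in(0,1]$, let $W_{\mu,s}$ have rows
$$w_v=s\sqrt{2L}\;\frac{\sum_i\mu_ix_{vi}}{\sqrt{d\sum_i\mu_i^2}}.$$

**Lemma 3.1 (Hebbian layers).** *Let $z=W_{\mu,s}x_{vi}$. In probability, uniformly in $(v,i)$,*
$$\frac{z_v}L-2s\mu_i\to0,\qquad \frac1L\max_{u\ne v}z_u\to2s,\qquad\frac1L\log\sum_{u\ne v}e^{z_u}\to1+s^2 .$$
*Moreover, $\mathbb E\,\big|\ell_{vi}/L-(1+s^2-2s\mu_i)_+\big|\to0$ uniformly.*

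The proof is in Appendix A. The lemma already shows the conflict. The layer has a budget $\int\mu^2=c$, and a fact is right when its signal $\mu_i$ exceeds $1$. The loss, however, falls linearly in the signal. It therefore favours giving every fact the signal $\sqrt c$, which is too little for any of them when $c<1$.

The main difficulty is to show that no other layer escapes this conflict. The next two lemmas, proved in Appendices B and C, do so with no restriction on the norm or precision of the weights.

**Lemma 3.2 (Capacity).** *For every $\varepsilon>0$, w.h.p., for every $W$, all but $\varepsilon V$ tokens have at most $(c+\varepsilon)k$ shortlisted facts.*

**Lemma 3.3 (Normal form).** *Let $c<1$. Let $1/\varepsilon$ be an integer with $\sqrt{c+\varepsilon}\le1-2\varepsilon$, and put $\mathcal T=\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$. W.h.p., every $W$ admits a set $\mathcal G$ of at least $(1-2\varepsilon)V$ tokens and, for $v\in\mathcal G$, numbers $S_v\ge0$, $m_{vi}\in\mathbb R$ and $\Delta_{vi}\ge0$ such that:*

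*(i) $\frac1k\sum_i m_{vi}^2\le c+\varepsilon$;*

*(ii) all but $\varepsilon k$ of the shortlisted facts of $v$ have $m_{vi}\ge1-2\varepsilon$;*

*(iii) $\ell_{vi}\ge(1-\tau^2)L+S_v(\tau-m_{vi})-\Delta_{vi}$ for all $i$ and all $\tau\in\mathcal T$;*

*(iv) $\frac1n\sum_{v\in\mathcal G}\sum_i\Delta_{vi}\le\varepsilon\,(L+\mathrm{pplx}(W))$.*

We can now state the main result. For $0\le a\le c\le 1$, define
$$M_c(a)=a+\sqrt{(1-a)(c-a)},$$
$$\Lambda_c(a)=1-M_c(a)^2=1-c+a\big(\sqrt{1-a}-\sqrt{c-a}\big)^2 .$$
For $c<1$, the function $\sqrt{1-a}-\sqrt{c-a}=(1-c)/(\sqrt{1-a}+\sqrt{c-a})$ is positive, increasing and convex. So $\Lambda_c$ is convex and strictly increasing, from $1-c$ to $1-c^2$, and
$$\Lambda_c(a)\ge1-c+(1-\sqrt c)^2a.\tag{1}$$

**Theorem 3.4 (The accuracy–perplexity frontier).** *Let $c<1$ and $\delta>0$.*

*(a) W.h.p., every $W\in\mathbb R^{V\times d}$ satisfies $\mathrm{acc}^+(W)\le c+\delta$ and*
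$$\mathrm{pplx}(W)\ge\big[\Lambda_c(\min\{\mathrm{acc}^+(W),c\})-\delta\big]\log V .$$
*The same bounds therefore hold with $\mathrm{acc}$ in place of $\mathrm{acc}^+$.*

*(b) For every $a\in[0,c]$, w.h.p. some $W$ has $|\mathrm{acc}(W)-a|\le\delta$ and $\mathrm{pplx}(W)\le[\Lambda_c(a)+\delta]\log V$.*

*Proof.* (a) The first claim follows from Lemma 3.2. For the second we may assume $\mathrm{pplx}(W)\le L$. Apply Lemma 3.3 with small $\varepsilon$, fix $v\in\mathcal G$, and put $t_v=(\bar m_v)_+$. By (i), $t_v\le1-2\varepsilon$, so some $\tau\in\mathcal T$ lies in $[t_v,t_v+\varepsilon]$. Averaging (iii) for this $\tau$ gives
$$\bar\ell_v\ge(1-t_v^2-2\varepsilon)L-\bar\Delta_v.\tag{2}$$

Let $a_v$ be the fraction of facts of $v$ that are shortlisted. The numbers $m_{vi}/(1-2\varepsilon)$ have mean square at most $c'=(c+\varepsilon)/(1-2\varepsilon)^2\le1$. By (ii), the fraction $a'$ of them that are at least $1$ satisfies $a_v-\varepsilon\le a'\le c'$. If those have mean $r\ge1$, Cauchy–Schwarz bounds the overall mean by
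$$a'r+\sqrt{(1-a')(c'-a'r^2)}.$$
This expression is nonincreasing for $r\ge\sqrt{c'}$, so it is at most $M_{c'}(a')$. Since $M$ is uniformly continuous and nonincreasing in $a$,
$$t_v\le M_c(\min\{a_v,c\})+o_\varepsilon(1),\qquad a_v\le c+o_\varepsilon(1).$$

Insert this into (2) and average over $\mathcal G$, using (iv) and the convexity of $\Lambda_c$. The average of $\min\{a_v,c\}$ over $\mathcal G$ is at least $\mathrm{acc}^+(W)-o_\varepsilon(1)$, and losses outside $\mathcal G$ are nonnegative. Taking $\varepsilon$ small proves the claim.

(b) By continuity we may assume $a<c$. Let $\mu=1+\eta$ on $[0,a]$, and let $\mu$ be constant elsewhere, with $\int\mu^2=c$. This constant is below $1$. Take $s=\int\mu\le\sqrt c$. For small $\eta>0$ we have $1+s^2-2s\mu>0$ everywhere. Lemma 3.1 then gives $\mathrm{acc}\to a$ and $\mathrm{pplx}/L\to1-s^2$ in probability. Finally, $s\to M_c(a)$ as $\eta\to0$. ∎

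**Corollary 3.5 (Perplexity selects a wrong model).** *Let $c<1$. In probability,*
$$\max_W\mathrm{acc}(W)\to c,\qquad \inf_W\mathrm{pplx}(W)/L\to1-c.$$
*W.h.p., every layer within $\delta L$ of the least log-perplexity satisfies*
$$\mathrm{acc}^+(W)\le\frac{\delta}{(1-\sqrt c)^2}+o(1).$$
*In particular, every layer within $o(L)$ of it has vanishing accuracy.*

*Proof.* Combine Theorem 3.4 with (1). ∎

At $c=0.99$, for example, the limiting best accuracy is 99%. Every layer that approaches it has at least $1.99-o(1)$ times the log-perplexity of a layer that is almost always wrong.

### 3.3. Stochastic sampling

**Remark 3.6.** At any temperature, even one chosen separately for each prompt, a correct token of rank $r$ is sampled with probability at most $1/r$. The expected accuracy under sampling is thus at most $\mathrm{acc}^+(W)+1/L$. Theorem 3.4(a) and the accuracy bound of Corollary 3.5 therefore cover sampling too.

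### 3.4. Implications for training

Corollary 3.5 applies to any optimiser that nearly minimises the cross-entropy. It also exposes a discontinuity at capacity.

**Remark 3.7.** Let $c>1$, and take $\mu=\sqrt c$ and $s=1$. The tail bounds in Appendix A show that $\ell_{vi}\le V^{1-\sqrt c}$ except with probability $V^{-\Omega(1)}$, and that $\mathbb E\ell_{vi}^2=O(L^2)$. So $\inf_W\mathrm{pplx}(W)\to0$ in probability. Each wrong fact has loss at least $\log2$, so layers within $o(1)$ of the infimum have accuracy tending to one.

Thus, as facts are added and $c$ passes through $1$, the best available accuracy changes continuously, while the accuracy selected by perplexity drops from one to zero.

## 4. A closer look at the score

### 4.1. Which scores select the right model?

Perplexity penalises a layer heavily for giving up on a fact, although giving up on some facts is necessary for answering the others. This suggests bounding the penalty. We consider two scores, both to be maximised:
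$$\Gamma_{\rm Brier}(q,v)=2q_v-|q|^2,\qquad\Gamma_{\rm clip}(q,v)=1-\frac{\min\{-\log q_v,\,B\}}B,$$
where $B\ge\log 2$ is fixed. The first is strictly proper. Both can be computed from the same forward pass as perplexity. Let $\Gamma(W)$ be the average over all facts. Put $\kappa=1/2$ for the first score and $\kappa=(\log2)/B$ for the second.

**Theorem 4.1 (Two scores that select optimal accuracy).** *Let $c<1$. For either score, w.h.p., every $W$ satisfies*
$$\max_{W'}\mathrm{acc}(W')-\mathrm{acc}(W)\le\frac1\kappa\Big(\sup_{W'}\Gamma(W')-\Gamma(W)\Big)+o(1).$$

*Proof.* Both scores lie in $[-1,1]$. On a wrong fact some $u\ne v$ has $q_u\ge q_v$, so the score is at most $1-\kappa$. On a fact that is not shortlisted, $q_v\le1/L$, so the score is at most $o(1)$. By Lemma 3.2,
$$\Gamma(W)\le\kappa\,\mathrm{acc}(W)+(1-\kappa)c+o(1).$$

It remains to show that $\sup\Gamma\ge c-o(1)$. Let $\mu=1+\eta$ on $[0,c/(1+\eta)^2]$ and $\mu=0$ elsewhere. Choose $s<1$ with $2s(1+\eta)>1+s^2$. By Lemma 3.1, $q_v\to1$ on the facts with $\mu_i>0$. On the others, $\max_uq_u\le V^{-(1-s)^2+o(1)}\to0$. Hence $\Gamma(W_{\mu,s})\to c/(1+\eta)^2$, and we let $\eta\to0$. ∎

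As $\eta\to0$, the layer in this proof approaches optimal accuracy. It is confident on the facts it gets right and unconfident on the rest. By Lemma 3.1, its log-perplexity approaches $2(1-c)\log V$. For $c<1/2$, perplexity ranks it below uniform guessing.

### 4.2. What if some facts are more frequent?

Let $f:[0,1]\to(0,\infty)$ be continuous. Let $\mathrm{pplx}_f$ be the average loss when fact $(v,i)$ has weight proportional to $f(i/k)$. We ask how many facts its minimiser recalls.

For $\theta\in[\min f,\max f]$, put
$$\omega=\min\{f,\theta\},\qquad\mu=\frac{\sqrt c\,\omega}{\|\omega\|_2},\qquad s=\frac{\int\omega\mu}{\int\omega}=\frac{\sqrt c\,\|\omega\|_2}{\|\omega\|_1}.$$
Suppose $c<1$. At $\theta=\min f$ we have $2s\max\mu<1+s^2$. Increase $\theta$ until equality first holds or $\theta=\max f$, and fix that value. Then $s<1$, because either $\omega$ is constant and $s=\sqrt c$, or $2s^2<2s\max\mu\le1+s^2$.

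**Theorem 4.2 (Unequal frequencies).** *Let $c<1$. If $\mathrm{pplx}_f(W)\le\inf\mathrm{pplx}_f+o(L)$, then w.h.p.*
$$\mathrm{acc}^+(W)\le\big|\{t:\mu(t)\ge1\}\big|+o(1).$$

*Proof.* Normalise $\int f=1$. The function $1+s^2-2s\mu$ is nonnegative and vanishes wherever $\omega<f$. By Lemma 3.1,
$$\mathrm{pplx}_f(W_{\mu,s})/L\to\int\omega\,(1+s^2-2s\mu)=\|\omega\|_1(1-s^2).\tag{3}$$
In particular $\mathrm{pplx}(W)=O(L)$.

Apply Lemma 3.3, write $\omega_i=\omega(i/k)$, and put $t_v=(\sum_i\omega_im_{vi}/\sum_i\omega_i)_+$. By (i) and Cauchy–Schwarz, $t_v\le s+o_\varepsilon(1)$, which is below $1-\varepsilon$ for small $\varepsilon$. Average (iii) with weights $\omega_i\le f(i/k)$, choosing $\tau$ as in (2). This gives
$$\mathrm{pplx}_f(W)/L\ge\|\omega\|_1\Big(1-\frac1{|\mathcal G|}\sum_{v\in\mathcal G}t_v^2\Big)-o_\varepsilon(1).$$
Comparing with (3), all but an $o_\varepsilon(1)$ fraction of tokens have $t_v\ge s-o_\varepsilon(1)$. For these tokens,
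$$\frac1k\sum_i(m_{vi}-\mu_i)^2\le2c-2c\,t_v/s+o_\varepsilon(1)=o_\varepsilon(1).$$
For any fixed $\eta>0$, (ii) now shows that only an $o_\varepsilon(1)$ fraction of facts are shortlisted and have $\mu_i\le1-\eta$. Let $\varepsilon\to0$, and then $\eta\to0$. ∎

**Zipf's law.** Take $f(t)=\min\{1/t,1/c^2\}$ with $c$ small. Write $\theta=1/t_0$ and $\lambda=1+\log(1/t_0)$. Then $\|\omega\|_1=\lambda$ and $\|\omega\|_2^2=(2-t_0)/t_0$, so the stopping condition reads
$$t_0\lambda=c\,\big(2-(2-t_0)/\lambda\big).$$
It has a solution in $(c^2,1)$, and its right side lies in $[c,2c]$. Hence $t_0\sim2c/\log(1/c)$ as $c\to0$. Since $\mu(t)\le\sqrt c/(t\|\omega\|_2)$, the limiting fraction of facts recalled is at most
$$\sqrt{\frac{c\,t_0}{2-t_0}}\sim\frac c{\sqrt{\log(1/c)}}.$$
The layer in the proof of Theorem 4.1 recalls almost all of the most frequent $cn$ facts.

## 5. Conclusions

Veličković et al. (2026) argued that perplexity is flawed for reasons beyond how it is averaged. For an overloaded output layer we have proved a strong form of this claim. The best attainable perplexity worsens with every gain in accuracy, and the perplexity optimum is almost always wrong. Keeping the average and replacing the logarithm by the Brier score removes the failure.

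The results have two limitations. They are asymptotic in $\log V$, and we make no numerical claim for present vocabulary sizes. They also treat the hidden states as fixed and Gaussian. A trained body could, for example, zero the states of all but nearly $cn$ facts. By Lemma 3.1 it would then reach accuracy near $c$ at log-perplexity near $(1-c)\log V$, tying to leading order with the layer of vanishing accuracy. The frontier for a jointly trained body remains open.

## References

- Barnfield, Kim, Nichani, Lee and Lu (2026). Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189.
- Bartlett, Jordan and McAuliffe (2006). Convexity, classification, and risk bounds. *JASA*.
- Ben-David, Loker, Srebro and Sridharan (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
- Cabannes, Dohmatob and Bietti (2024a). Scaling laws for associative memories. *ICLR*.
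- Cabannes, Şimşek and Bietti (2024b). Learning associative memories with gradient descent. *ICML*.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*.
- Fang et al. (2025). What is wrong with perplexity for long-context language modeling? *ICLR*.
- Giorlandino, Goldt and Maillard (2026). Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- Guo, Dennis, Patil and Shabahang (2026). When mean CE fails: median CE can better track language model quality. arXiv:2605.24667.
- Indyk and Wagner (2017). Near-optimal (Euclidean) metric compression. *SODA*.
- Lee, Iman and Ahn (2026). Above the critical load: maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075.
- Long and Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
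- Pasten et al. (2025). Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.
- *Recovering accuracy from completed fine-tuning searches* (2026). arXiv:2612.09948.
- Shao, Meng, Liu and Zhou (2024). Language generation with strictly proper scoring rules. *ICML*.
- Veličković, Barbero, Perivolaropoulos, Osindero and Pascanu (2026). Perplexity cannot always tell right from wrong. arXiv:2601.22950.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Ye, Feldman and Talwar (2026). Cram less to fit more: training data pruning improves memorization of facts. Preprint.

## Appendix

Throughout, $g\sim N(0,I_d)$ is independent of everything else, $\gamma$ is its law, and $\Phi$ is the standard normal distribution function. The $k\times d$ matrix with rows $x_{vi}$ is $X_v$. Note that $k\asymp d/L\gg L$. We use the following standard facts (Vershynin, 2018).

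- A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.
- The singular values of $X_v$ lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
- (Sudakov) If $o_1,\dots,o_J$ are pairwise at least $R$ apart, then $\mathbb E\max_j\langle o_j,g\rangle\ge\kappa_0R\sqrt{\log J}$ for an absolute $\kappa_0>0$.
- For $\eta\le1$, the unit ball and unit sphere have $\eta$-nets of size at most $(3/\eta)^d$.

Taking $t=\sqrt k$, w.h.p. all singular values of all the $X_v$ are $(1+o(1))\sqrt d$, and so all $|x_{vi}|\le2\sqrt d$. The high-probability events in Appendices B and C are intersected with this one.

### A. Proof of Lemma 3.1

This is a computation in the random energy model (Derrida, 1981). Put $\chi=|x_{vi}|^2/d$. It has bounded moments, and deviates from $1$ by any fixed amount with probability $e^{-\Omega(d)}$.

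Condition on $x_{vi}$. The logits $z_u$, $u\ne v$, are independent $N(0,2s^2L\chi)$. The logit $z_v$ is Gaussian, with variance at most $2s^2L\chi$ and mean
$$s\sqrt{2L}\,\mu_i\chi\sqrt{d\Big/\sum\nolimits_j\mu_j^2}=(2s\mu_i+o(1))\chi L.$$
This gives the first limit.

For $\tau>0$, the number of $u\ne v$ with $z_u\ge2s\tau L$ is binomial, with mean $V^{1-\tau^2+o(1)}$ when $\chi=1+o(1)$. It concentrates for $\tau<1$ and is zero w.h.p. for $\tau>1$. This gives the second limit. Letting $\tau\uparrow s$ gives the lower bound in the third.

The conditional mean of $\sum_{u\ne v}e^{z_u}$ is at most $V^{1+s^2\chi}$. By Markov's inequality, the logarithm of this sum exceeds $(1+s^2\chi)L+t$ with probability at most $e^{-t}$. This completes the third limit.

Finally, $\ell_{vi}=\log(1+e^{-z_v}\sum_{u\ne v}e^{z_u})$. The tail bounds above give $\mathbb E\ell_{vi}^2=O(L^2)$, so convergence in probability implies convergence in mean. ∎

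### B. Proof of Lemma 3.2

We first bound what one token can achieve against fixed competitors. We then show that a sample of competitors has too short a description to depend much on most tokens' facts.

Assume $c+\varepsilon<1$, as otherwise there is nothing to prove. Put $j=\lceil(c+\varepsilon)k\rceil$. Fix $\delta\in(0,1/2)$ so small that $p=V^{-1+2\delta}$ satisfies
$$j\log(1/p)\ge(1+\delta)d/2\tag{4}$$
for large $V$. Put $U=\lceil V^{1-\delta}\rceil$.

**Step 1: fixed competitors.** Let $h$ be convex and continuous on a compact convex subset of $\mathbb R^d$, and $+\infty$ outside it. Put $H(\xi)=\{x:\langle\xi,x\rangle\ge h(x)\}$. Let $\Xi$ be a finite set of vectors, each with $\gamma(H(\xi))\le p$. We claim that independent standard Gaussians $x_1,\dots,x_j$ satisfy
$$\mathbb P\big(\exists\,\xi\in\Xi:\ x_1,\dots,x_j\in H(\xi)\big)\le e^{-\kappa_1d}\tag{5}$$
for large $V$, where $\kappa_1>0$ depends only on $\delta$.

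Let $T=\sum_ix_i$, let $\xi_T$ maximise $\langle\xi,T\rangle$ over $\Xi$, and put $\varphi=h-\langle\xi_T,\cdot\rangle$. The event in (5) implies the event $A=\{\sum_i\varphi(x_i)\le0\}$.

Given $T$, the points are jointly Gaussian, and $A$ is a convex, permutation-invariant constraint. Their law given $T$ and $A$ is therefore exchangeable and log-concave. Under this law, $Y=\varphi(x_1)$ is bounded and $\mathbb EY\le0$.

We now use a Grünbaum-type argument. A log-concave law $\nu$ satisfies $\nu(tC+(1-t)C')\ge\nu(C)^t\nu(C')^{1-t}$ for convex sets $C,C'$ and $t\in(0,1)$ (Prékopa, 1973). As $\varphi$ is convex, the distribution function $F$ of $Y$ is log-concave. Also, $F(Y)$ stochastically dominates a uniform variable on $[0,1]$. Jensen's inequality gives
$$\log F(0)\ge\log F(\mathbb EY)\ge\mathbb E\log F(Y)\ge-1.$$

So, given $T$ and $A$, each point lies in $H(\xi_T)$ with probability at least $1/e$. At least $j/4$ of them then do so with probability at least $1/e-1/4>1/10$. With $\beta=\delta/2$ and $m=\lfloor\beta j\rfloor$, we obtain
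$$\mathbb P(A)\le10\cdot2^j\;\mathbb P\big(x_1,\dots,x_m\in H(\xi_T)\big).$$

If $T$ were independent of $(x_1,\dots,x_m)$, the last probability would be at most $p^m$. By (4), $p^m\le e^{-(\beta+2\beta^2)d/2+o(d)}$. The density of the true joint law with respect to the independent one is
$$\Big(\frac j{j-m}\Big)^{d/2}\exp\Big(\frac{|T|^2}{2j}-\frac{|x_{m+1}+\dots+x_j|^2}{2(j-m)}\Big).$$
Under the true law, each term in the exponent is half a $\chi^2_d$ variable. The exponent is thus at most $\beta^2d/4$, except with probability $e^{-\Omega(d)}$. The prefactor is at most $e^{(\beta+\beta^2)d/2}$. Hence
$$\mathbb P(A)\le10\cdot2^j\big(e^{-\beta^2d/4+o(d)}+e^{-\Omega(d)}\big).$$
Since $j=o(d)$, this proves (5).

**Step 2: arbitrary competitors.** For a nonempty $\mathcal U\subset\mathbb R^d$ of size at most $U$, and $w\notin\mathcal U$, define the cone
$$C(w,\mathcal U)=\{x:\langle w-u,x\rangle\ge0\text{ for all }u\in\mathcal U\}.$$
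We claim that w.h.p., for every $\mathcal U$, at most $V^{1-\delta/2}$ tokens have $j$ of their hidden states in some such cone of measure at most $p/2$.

The distances in $\mathcal U$ may span arbitrarily many scales, so we encode it along a tree, in the spirit of Indyk and Wagner (2017). Take a Euclidean minimum spanning tree of $\mathcal U$, with edge lengths $\rho_1\ge\rho_2\ge\cdots$ and unit directions $\xi_1,\xi_2,\dots$. Put $\eta=V^{-10}/d$. The *global code* records:

- the tree, with its edges ordered and oriented;
- each $\xi_t$, rounded to an $\eta$-net of the sphere;
- each ratio $\rho_{t+1}/\rho_t$, rounded down to a multiple of $\eta$.

There are $\exp(O(UdL))$ global codes.

Given $w$, let $u_0$ be a nearest point of $\mathcal U$, and write $w-u_0=\rho_0\xi_0$ with $|\xi_0|=1$. The *local code* records the vertex $u_0$, the place of $\rho_0$ in the sorted list of lengths, and its rounded ratios (smaller over larger) with its neighbours in that list. There are $V^{O(1)}$ local codes.

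For $u\in\mathcal U$, follow the tree from $u_0$ to $u$ to write $w-u=\rho_0\xi_0+\sum_t\pm\rho_t\xi_t$. Let $n_u$ be $w-u$ divided by the largest length in this expression. By minimality of the tree, each edge on the path has length at most $|u_0-u|\le2|w-u|$. Also $\rho_0\le|w-u|$. So $|n_u|\ge1/2$.

Up to sign, each coefficient of $n_u$ is a product of at most $U$ consecutive ratios, all in $[0,1]$. The codes determine it to within $U\eta$. If $\xi$ is the rounding of $\xi_0$ to the net, then
$$|n_u-\alpha_u\xi-b_u|\le\eta':=2U^2\eta,$$
where $\alpha_u\in[0,1]$ and $b_u\in\mathbb R^d$ depend only on the two codes, and $\alpha_{u_0}=1$. The set
$$H(\xi)=\big\{x:\ |x|\le2\sqrt d,\ \ \langle\alpha_u\xi+b_u,x\rangle\ge-2\sqrt d\,\eta'\ \text{ for all }u\big\}$$
has the form in Step 1, with $h$ depending only on the codes. The ball and the constraints with $\alpha_u=0$ define the domain of $h$, and the other constraints define a maximum of affine functions.

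This set contains every point of $C(w,\mathcal U)$ of norm at most $2\sqrt d$. Any point of $H(\xi)$ outside the cone has $\langle n_u,x\rangle\in[-4\sqrt d\,\eta',0)$ for some $u$. Hence, if the cone has measure at most $p/2$, then $\gamma(H(\xi))\le p/2+4U\sqrt d\,\eta'\le p$.

Fix a global code. Call a token *bad* if, for some local code and some net point $\xi$ with $\gamma(H(\xi))\le p$, the set $H(\xi)$ contains $j$ of its hidden states. By (5), this has probability at most $V^{O(1)}2^ke^{-\kappa_1d}\le e^{-\kappa_1d/2}$, independently across tokens. More than $V^{1-\delta/2}$ tokens are bad with probability at most $(Ve^{-\kappa_1d/2})^{V^{1-\delta/2}}$. A union bound over global codes proves the claim.

**Step 3: sampling the competitors.** Fix any $W$. A small enough perturbation increases no rank, so we may assume that its rows are distinct. Let $\mathcal U$ consist of the rows of $U$ independent uniform tokens.

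By exchangeability, a further uniform token strictly beats all of these at $g$ with probability at most $1/(U+1)$. So the expected fraction of tokens that are unsampled and have $\gamma(C(w_v,\mathcal U))>p/2$ is at most $2/(pU)=o(1)$. A shortlisted fact lies outside its token's cone with probability at most $LU/V=o(1)$.

Fix a sample for which both exceptional fractions are $o(1)$. By Step 2, all but $o(V)$ tokens have at most $j+o(k)$ shortlisted facts. Applying this with $\varepsilon/2$ proves the lemma. ∎

### C. Proof of Lemma 3.3

The constants $K_0,K_1,K_2$ below depend only on $c$ and $\varepsilon$. The constant $J$ is chosen last, and $O(\cdot)$ may depend on it.

**Step 1: two uniform events.** For a finite subset $\mathcal A$ of the unit ball, put $h(x)=\max_{a\in\mathcal A}\langle a,x\rangle$ and $G=\mathbb Eh(g)\ge0$. Call a token $v$ *typical* for $\mathcal A$ if
$$\frac1k\sum_i|h(x_{vi})-G|\le4\qquad\text{and}\qquad\max_{a\in\mathcal A}|X_va|\le4\sqrt k.$$

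*(E1) W.h.p., every $\mathcal A$ of size at most $V^{1-\varepsilon}$ has at most $V^{1-\varepsilon/2}$ atypical tokens.*

Fix $\mathcal A$. The first quantity is a $k^{-1/2}$-Lipschitz function of $X_v$ with mean at most $1$. Each $|X_va|$ is $1$-Lipschitz with mean at most $\sqrt k$. So the conditions hold with $3$ in place of $4$, except with probability $(V+1)e^{-2k}\le e^{-k}$, independently across tokens. More than $V^{1-\varepsilon/2}$ tokens fail with probability at most $(Ve^{-k})^{V^{1-\varepsilon/2}}$.

Now take a union bound over the $\exp(O(V^{1-\varepsilon}dL))$ sets drawn from a $1/(4\sqrt d)$-net, recalling that $d=O(kL)$. Rounding to the net changes either quantity by less than $1$. This proves (E1).

*(E2) W.h.p., for all $o_1,\dots,o_J\in\mathbb R^d$ and all assignments $v\mapsto j(v)$,*
$$\frac1n\sum_{v,i}\Big(\max_j\langle o_j,x_{vi}\rangle-\langle o_{j(v)},x_{vi}\rangle\Big)\ge\frac12\,\mathbb E\max_j\langle o_j,g\rangle .$$

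Unless the points coincide, translate and rescale so that $o_1=0$ and $\max_j|o_j|=1$. The left side has mean $\mathbb E\max_j\langle o_j,g\rangle\ge1/\sqrt{2\pi}$ and is $2/\sqrt n$-Lipschitz. It falls $0.1$ below its mean with probability at most $e^{-n/800}$.

There are $J^V\exp(O(dL))=e^{o(n)}$ choices of an assignment and of points in a $1/(100\sqrt d)$-net. Rounding changes the left side and its mean by at most $0.05$ in total. As $0.15<1/(2\sqrt{2\pi})$, this proves (E2).

From now on, fix hidden states satisfying (E1), (E2) and Lemma 3.2, and fix any $W$.

**Step 2: clusters and signals.** Choose rows $o_1,\dots,o_J$ of $W$ successively, each as far as possible from those already chosen. Let $R$ be the largest distance from a row to this set. The chosen rows are pairwise at least $R$ apart. Assign each token to a nearest one, forming $J$ clusters, and write
$$w_v=o_{j(v)}+Ra_v,\qquad|a_v|\le1,$$
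with $a_v=0$ if $R=0$. Let $P_v$ project onto the span of $x_{v1},\dots,x_{vk}$. Define
$$S_v=R\sqrt{2L}\,|P_va_v|,\qquad m_{vi}=R\langle a_v,x_{vi}\rangle/S_v,$$
with $m_{vi}=0$ if $S_v=0$. Since $|X_va_v|^2\le(1+o(1))d\,|P_va_v|^2$, property (i) holds for every token.

**Step 3: sampling within clusters.** Discard the clusters with fewer than $V/L$ tokens. For each remaining cluster $\mathcal C$ and each $\tau\in\mathcal T$, draw $U_\tau=\lceil L^2V^{\tau^2}\rceil\le V^{1-\varepsilon}$ independent uniform tokens from $\mathcal C$. Let $\mathcal A_\tau$ be the set of their vectors $a_u$, with $h_\tau$ and $G_\tau$ as in Step 1. For $v\in\mathcal C$, put
$$p_{v\tau}=\gamma\{x:\langle a_v,x\rangle>h_\tau(x)\},\qquad N_{vi\tau}=\#\{u\in\mathcal C:\langle a_u,x_{vi}\rangle\ge h_\tau(x_{vi})\}\ge1.$$

Three bounds hold over the draw.

- By exchangeability, the average of $p_{v\tau}$ over $\mathcal C$ has expectation at most $1/U_\tau$.
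- The event $N_{vi\tau}\le t$ requires the sample to hit a fixed set of at most $t$ tokens. So $N_{vi\tau}\le V^{1-\tau^2}/L^4$ has probability at most $2/L$.
- On a shortlisted fact, some sampled token strictly beats the correct one with probability at most $LU_\tau/|\mathcal C|\le L^2V^{-\varepsilon}$.

By Markov's inequality, we can fix a sample for which the three corresponding averages over the cluster are at most four times these bounds.

Call $v$ *regular* if its cluster was kept and, for every $\tau\in\mathcal T$:

- it is typical for $\mathcal A_\tau$;
- $p_{v\tau}\le V^{-\tau^2}/L$;
- a sampled token strictly beats it on at most $\varepsilon k/2$ of its shortlisted facts.

By (E1) and Markov's inequality, all but $O(V/L)$ tokens are regular.

**Step 4: a strong signal forces strong competitors.** We claim that every regular $v$ satisfies
$$RG_\tau\ge\tau S_v-(3+5/\sqrt c)R.\tag{6}$$
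This is clear if $S_v=0$. Otherwise put $z=\tau\sqrt{2L}\,P_va_v/|P_va_v|$, so that $\langle a_v,z\rangle=\tau S_v/R$. Shifting by $z$ barely helps the competitors. Indeed, for $a\in\mathcal A_\tau$, typicality gives
$$\langle a,z\rangle\le\sqrt{2L}\,|P_va|\le(1+o(1))\sqrt{2L/d}\;|X_va|\le5/\sqrt c .$$

The function $h_\tau(g)-\langle a_v,g\rangle$ has mean $G_\tau$ and variance at most $4$. It is therefore at most $G_\tau+3$ with probability at least $1/2$. If (6) failed, then $\langle a_v,g+z\rangle>h_\tau(g+z)$ would hold with probability at least $1/2$.

By the Neyman–Pearson lemma, a set of $N(z,I_d)$-measure at least $1/2$ has $\gamma$-measure at least $\Phi(-|z|)$. We would get
$$p_{v\tau}\ge\Phi(-\tau\sqrt{2L})>V^{-\tau^2}/L,$$
contradicting regularity. This proves (6).

Put $b_{vi}=3+5/\sqrt c+\sum_\tau|h_\tau(x_{vi})-G_\tau|$. By typicality, $\bar b_v\le K_0:=3+5/\sqrt c+4/\varepsilon$. The cluster centre cancels from logit differences within a cluster. So, by (6), the largest sampled logit minus the correct logit is
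$$Rh_\tau(x_{vi})-S_vm_{vi}\ \ge\ S_v(\tau-m_{vi})-Rb_{vi}.\tag{7}$$
There are $N_{vi\tau}$ tokens in the cluster whose logits are at least the largest sampled one. Hence
$$\ell_{vi}\ge\log N_{vi\tau}+S_v(\tau-m_{vi})-Rb_{vi}.\tag{8}$$

**Step 5: the radius is small compared with the loss.** By (i), $\bar m_v\le1-2\varepsilon$. Averaging (8) at $\tau=1-\varepsilon$ gives $\varepsilon S_v\le\bar\ell_v+K_0R$ for regular $v$. The other $O(V/L)$ tokens have $S_v\le R\sqrt{2L}$. So, for large $V$,
$$\frac1n\sum_{v,i}S_vm_{vi}\le\frac1V\sum_vS_v\le\frac{\mathrm{pplx}(W)+K_0R}\varepsilon+R .$$
Because the centres are rows of $W$, every fact also satisfies
$$\ell_{vi}\ge\max_j\langle o_j,x_{vi}\rangle-\langle o_{j(v)},x_{vi}\rangle-S_vm_{vi}.$$
Average this, and apply (E2) and Sudakov's inequality. We obtain $R\sqrt{\log J}\le K_2(\mathrm{pplx}(W)+R)$. Once $\sqrt{\log J}\ge2K_2$, it follows that
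$$R\le2K_2\,\mathrm{pplx}(W)/\sqrt{\log J}.\tag{9}$$

**Step 6: conclusion.** Let $\mathcal G$ consist of the regular tokens with at most $(c+\varepsilon)k$ shortlisted facts. By Lemma 3.2, $|\mathcal G|\ge(1-2\varepsilon)V$. Put $K_1=2K_0/\varepsilon^2$ and
$$\Delta_{vi}=Rb_{vi}+K_1R\,|m_{vi}|+4\log L+L\cdot\mathbf 1\big[N_{vi\tau}\le V^{1-\tau^2}/L^4\text{ for some }\tau\big].$$
Then (8) gives (iii). By Step 3 and (i), the left side of (iv) is at most $(K_0+K_1)R+O(\log L)$. For a large enough constant $J$, (9) gives (iv).

It remains to obtain (ii). Suppose first that $S_v>K_1R$. At most $\varepsilon k/2$ facts of $v$ have $b_{vi}>2K_0/\varepsilon$. At most $\varepsilon k/2$ of its shortlisted facts make the left side of (7) positive at $\tau=1-\varepsilon$. Every other shortlisted fact satisfies
$$1-\varepsilon-m_{vi}\le Rb_{vi}/S_v\le\varepsilon,$$
which is (ii).

Suppose instead that $S_v\le K_1R$. Then $S_v(\tau-m_{vi})\ge-K_1R|m_{vi}|$, so (8) gives $\ell_{vi}\ge(1-\tau^2)L-\Delta_{vi}$. Keep $\Delta_{vi}$ as defined, reset $S_v$ to $0$, and reset $m_{vi}$ to the indicator that the fact is shortlisted. Properties (ii) and (iii) now hold, and (i) holds by the definition of $\mathcal G$. ∎
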